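# Divisibility Is the Only Obstacle to Passing an Intersectional Fairness Audit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davidson and Ravi audit a division of people into $K$ classes by searching all disjunctions of protected status variables for one that is unevenly represented. We ask which populations have any division that passes. For fixed $K$, one arithmetic quantity governs the answer. In a list of groups, count those whose number of exclusive members is not a multiple of $K$, and let $\omega$ be the largest such count per person. As $\omega\to0$, the least attainable disparity lies between $\Omega(\omega/\log^2(1/\omega))$ and $\exp(-\Omega(\sqrt{\log(1/\omega)}))$, whatever the numbers of people and variables. The upper bound is sharp up to the constant in the exponent, and a lottery within blocks of $K$ people attains it. It follows, for example, that a population that can be divided almost fairly into two classes and into three can be divided almost fairly into six. This is false for general families of groups.

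**Keywords:** Auditing · Fairness · Discrepancy · Union-closed families · Complexity

## 1 Introduction and Motivation

A failed audit need not be the decision maker's fault. If each person has a protected status shared with nobody else, then every class is itself a protected group, and every division fails. To interpret the tests of Davidson and Ravi [4], one should therefore know when passing is possible.

Two situations are well understood. If people come in sets of $K$ with identical protected status variables (PSVs), each class can take one member of each set. If there are far fewer PSVs than people, a random division works [17]. The two ideas combine into a *block lottery*: form blocks of $K$ people and assign each block's members to the classes at random.

Can a population be divided almost fairly in some essentially different way? We show that, as the tolerance tends to zero, it cannot. We obtain the following results.

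1. We characterize the populations that have almost fair divisions by a divisibility condition, and show that a block lottery is almost fair whenever the condition holds (Theorem 1). Nothing is assumed about the PSVs.
2. We show that the existence of almost fair divisions transfers from two numbers of classes to their least common multiple, and from unequal classes to equal ones (Corollary 1).
3. We show that impossibility has short certificates: a gap version of the existence problem is coNP-complete (Theorem 2).
4. We prove that the rate $\exp(-\Theta(\sqrt{\log(1/\cdot)}))$ is the true one, both for the characterization and for the cost of using a block lottery (Theorem 3).

**Organization.** Section 2 outlines the argument and Section 3 states the characterization. Sections 4–6 give its extensions, its complexity and the extremal examples. Related work and conclusions follow. All proofs are in the supplement.

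## 2 High Level Overview of the Approach

**What the obstacle is.** Given a list of groups, the *exclusive part* of one of them consists of its members who are in no other listed group. If the size of this part is not a multiple of $K$, no division shares it evenly. An exclusive part is usually not a group, so the auditor cannot test it directly. However, many such rounding errors can be collected into a single disjunction.

**Why there is no other obstacle.** We partition the population into *atoms* so that, in every list, few exclusive parts cut through an atom. If the obstacle is absent, few atoms have a size that is not a multiple of $K$, so almost all blocks can be formed inside atoms. Groups may still cut many blocks. We show that the way they do so has a short approximate description, which makes a union bound possible.

**Importance of closure under union.** The only property of the audit that we use is that a union of groups is a group. Without it the conclusions fail, as an example in Section 4 shows.

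## 3 A Formulation for Fair Divisibility

Let $V$ be a population of $n$ people, each holding some of $m$ binary PSVs. As in [4], a selection $\mathbf x$ of PSVs defines the **group** of people who hold at least one PSV in $\mathbf x$. Every union-closed family containing $\emptyset$ arises in this way. The complement of a group is a **closed set**. Intersections of closed sets are closed. We write $\log$ for $\log_2$.

For a division $\Pi$ of $V$ into classes $C_1,C_2,\dots$, put

$$w_k(A)=|A\cap C_k|-\frac{|A|\,|C_k|}{n},\qquad \delta(\Pi)=\frac1n\max_{k}\ \max_{G\text{ a group}}|w_k(G)|.$$

We call $\delta$ the **disparity**. Since $w_k(V)=0$, the maximum may equally be taken over closed sets.

Let $K\ge2$ divide $n$. A **$K$-division** has $K$ classes of equal size. For these, $\delta$ measures the first two tests in Table 1 of [4], up to factors depending on $K$.

- The largest count-based gap $P(\mathbf x\mid\neg C_k)-P(\mathbf x\mid C_k)$ lies between $\delta$ and $2K\delta$.
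- With utilities ranging over $[0,1]$, the largest utility weighted shortfall is $\max_G\frac12\sum_k|w_k(G)|$. It lies between $n\delta$ and $Kn\delta/2$.

**Definition 1.** Let $\mathrm{opt}_K$ be the least disparity of a $K$-division. A **block lottery** fixes a partition of $V$ into blocks of size $K$ and maps each block to the classes by an independent, uniformly random bijection. Let $\mathrm{lot}_K$ be the least expected disparity of a block lottery.

**Definition 2.** The **exclusive parts** of a list of groups $G_1,\dots,G_s$ are the disjoint sets $P_i=G_i\setminus\bigcup_{j\ne i}G_j$. A set is **divisible** if its size is a multiple of $K$, and **indivisible** otherwise. Put

$$\omega_K=\frac1n\max_{\text{lists}}\ \#\{i: P_i\text{ is indivisible}\}.$$

**Example.** If everyone has a private PSV, then $\omega_K=1$. If every profile of PSVs occurs a multiple of $K$ times, then $\omega_K=0$. If the $i$th PSV is held by the first $i$ people, for $1\le i\le n$, then all profiles are distinct and yet $\omega_K=1/n$. Assigning these people to classes cyclically is almost fair, so counting indivisible profiles would give the wrong criterion.

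**Theorem 1.** *There are absolute constants $c,C>0$ such that, for every population and every $K\ge2$ dividing $n$,*

$$\frac{c\,\omega_K}{K\log^2(K/\omega_K)}\ \le\ \mathrm{opt}_K\ \le\ \mathrm{lot}_K\ \le\ C\cdot2^{-\frac1{10}\sqrt{\log(1/\omega_K)}}.$$

*Both outer expressions are read as $0$ when $\omega_K=0$.*

**Proof:** Given in Supplement A.

**Notes:**

1. For fixed $K$ and any sequence of populations, the conditions $\omega_K\to0$, $\mathrm{opt}_K\to0$ and $\mathrm{lot}_K\to0$ are equivalent.
2. The largest number of *nonempty* exclusive parts is the VC dimension of the family of groups. Thus $n\omega_K$ is a version of the VC dimension modulo $K$.
3. The result is asymptotic, and the constants have not been optimized. It is aimed at populations with many PSVs, where the classical bound $O(\sqrt{m/n})$ says nothing.

## 4 Extensions to Other Numbers and Sizes of Classes

**Corollary 1.** *Fix $K,K'\ge2$. For $0<\varepsilon\le1/2$, put $\eta=2^{-\sqrt{\log(1/\varepsilon)}/15}$. With hidden constants depending only on $K$ and $K'$, the following hold.*

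*(a) If $\mathrm{opt}_K\le\varepsilon$, then $\mathrm{lot}_K=O(\eta)$.*

*(b) If $\mathrm{opt}_K\le\varepsilon$ and $\mathrm{opt}_{K'}\le\varepsilon$, then $\mathrm{lot}_{\mathrm{lcm}(K,K')}=O(\eta)$.*

*(c) Let $a_1,a_2,\dots$ be positive integers with sum $K$ and greatest common divisor $1$. If some division with class sizes $a_kn/K$ has disparity at most $\varepsilon$, then $\mathrm{lot}_K=O(\eta)$.*

**Proof:** Given in Supplement B.

For instance, an almost fair split in the ratio $2:3$ implies that an almost fair division into five equal classes exists.

**Example.** Part (b) fails without closure under union. Take disjoint sets $A_1,A_2,A_3,A_4$ of sizes $2N,2N,N,N$, with $N$ even, and audit the sets that contain exactly half of each. The divisions $(A_1\cup A_3,\,A_2\cup A_4)$ and $(A_1,\,A_2,\,A_3\cup A_4)$ have disparity $0$.

In any $6$-division, some class $C_k$ has between $N/3$ and $N$ members in $A_1$. Choose two audited sets that agree outside $A_1$, one containing $C_k\cap A_1$ and the other avoiding it. Their values of $w_k$ differ by at least $N/3$, so the disparity is at least $1/36$.

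## 5 Computational Complexity

Saying that a fair division exists takes two quantifiers, one over divisions and one over groups. Theorem 1 removes one of them when a gap is allowed. A single list of groups certifies that every division is unfair.

**Fair Divisibility** (FD), for constants $K$ and $\varepsilon<\gamma$.

*Given:* A population with $K\mid n$ and its table of PSVs, such that either $\mathrm{opt}_K\le\varepsilon$ or $\mathrm{opt}_K\ge\gamma$.

*Question:* Is $\mathrm{opt}_K\le\varepsilon$?

**Theorem 2.** *For every $K\ge2$ there is $\gamma_0>0$ such that the promise problem FD is coNP-complete for all rational constants $0<\gamma\le\gamma_0$ and $0<\varepsilon\le2^{-256\log^2(1/\gamma)}$.*

**Proof:** Given in Supplement C.

## 6 Extremal Populations

One might expect $\omega_K$, $\mathrm{opt}_K$ and $\mathrm{lot}_K$ to be polynomially related. They are not.

**Theorem 3.** *Fix $K\ge2$.*

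*(a) There are populations with arbitrarily small $\omega_K>0$ and $\mathrm{opt}_K\ge K^{-1}2^{-6\sqrt{\log(1/\omega_K)}}$.*

*(b) For every integer $q\ge2$ there is a population with $\mathrm{opt}_K\le2^{-q^2}$ and $\mathrm{lot}_K\ge(2K)^{-2q}$.*

*(c) There are populations with arbitrarily small $\omega_2>0$ and $\mathrm{opt}_2=O\big(\omega_2/(\log(1/\omega_2))^{\log3}\big)$.*

**Proof:** Given in Supplement D.

By (a) and (b), the upper bounds in Theorem 1 and Corollary 1(a) are optimal up to the constant in the exponent. By (c), the exponent $2$ of the logarithm in the lower bound cannot be reduced below $\log3\approx1.58$.

## 7 Related Work

Three lines of work bear on these results.

**Auditing and Fair Clustering.** Kearns et al. [11] and Davidson and Ravi [4] study whether a given classification is fair. Fairlets [3] achieve fairness for one binary PSV by first forming small balanced sets of people. Our question is whether any fair classification exists when all disjunctions are protected.

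**Discrepancy and Blocking.** Bounds from VC dimension [17] are sufficient for a fair division but not necessary. Repeating each person $K$ times leaves the dimension unchanged and makes exact fairness possible. Random signs on a matching are a classical tool when every set cuts few pairs [15]. We make no assumption of that kind.

The closest two-sided result we know is due to Astashkin and Lykov [1], who determine the discrepancy of weighted $d$-uniform hypergraphs up to factors depending on $d$. In our terms, this covers two classes and people with distinct profiles of exactly $d$ PSVs each. Theorem 1 covers all populations and all $K$, with no dependence on $d$. Its bounds are further apart, which Theorem 3 shows to be unavoidable for $\omega_K$.

For general set systems, discrepancy is NP-hard to approximate [2], and Doerr [6] showed that discrepancies in different numbers of colors can be largely unrelated. Corollary 1 shows that closure under union ties them together.

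**Sources of the Techniques.** Several steps adapt known ideas.

- Lemma 1 uses symmetrization and Markov's inequality, following Nisan and Szegedy [16]. Knop et al. [14] prove a similar $\log^2$ bound for sparse Boolean polynomials.
- Lemma 3 combines a refinement argument in the style of regularity lemmas with the halving idea behind exact inclusion–exclusion from logarithmically small intersections (see [10]).
- Lemma 4 iterates the observation that minimal spanning sets in intersection-closed families are shattered [9].
- Theorem 3(a) uses a prime-power binomial congruence of the kind found in [7, 8]. Theorem 3(c) uses a polynomial from [16].

We know of no earlier characterization of small discrepancy for arbitrary union-closed families.

## 8 Summary and Conclusions

A population has an almost fair $K$-division exactly when no list of groups has many indivisible exclusive parts. In that case a block lottery produces one. Otherwise a list of groups proves that no decision maker could have passed the audit.

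We determined the worst-case loss in this equivalence up to the constant in the exponent. We do not know whether the same loss is necessary in Corollary 1(b). The correct power of the logarithm in the lower bound of Theorem 1 also remains open.

## References

1. Astashkin, S.V., Lykov, K.V.: Random unconditional convergence of Rademacher chaos in $L_\infty$ and sharp estimates for discrepancy of weighted graphs and hypergraphs. arXiv:2412.20107 (2024)
2. Charikar, M., Newman, A., Nikolov, A.: Tight hardness results for minimizing discrepancy. In: Proc. SODA (2011)
3. Chierichetti, F., Kumar, R., Lattanzi, S., Vassilvitskii, S.: Fair clustering through fairlets. In: Proc. NeurIPS (2017)
4. Davidson, I., Ravi, S.S.: Towards auditing unsupervised learning algorithms and human processes for fairness. arXiv:2209.11762 (2022)
5. Dinur, I., Khot, S., Kindler, G., Minzer, D., Safra, M.: Towards a proof of the 2-to-1 games conjecture? In: Proc. STOC (2018)
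6. Doerr, B.: Discrepancy in different numbers of colors. Discrete Math. **250**, 63–70 (2002)
7. Frankl, P., Wilson, R.M.: Intersection theorems with geometric consequences. Combinatorica **1** (1981)
8. Hegedűs, G.: Balancing sets of vectors. Studia Sci. Math. Hungar. **47** (2010)
9. Helmbold, D., Sloan, R., Warmuth, M.K.: Learning nested differences of intersection-closed concept classes. Machine Learning **5** (1990)
10. Kahn, J., Linial, N., Samorodnitsky, A.: Inclusion-exclusion: exact and approximate. Combinatorica **16** (1996)
11. Kearns, M., Neel, S., Roth, A., Wu, Z.S.: Preventing fairness gerrymandering: auditing and learning for subgroup fairness. In: Proc. ICML (2018)
12. Khot, S., Minzer, D., Safra, M.: On independent sets, 2-to-2 games, and Grassmann graphs. In: Proc. STOC (2017)
13. Khot, S., Minzer, D., Safra, M.: Pseudorandom sets in Grassmann graph have near-perfect expansion. Ann. of Math. **198** (2023)
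14. Knop, A., Lovett, S., McGuire, S., Yuan, W.: Log-rank and lifting for AND-functions. arXiv:2010.08994 (2020)
15. Matoušek, J., Welzl, E., Wernisch, L.: Discrepancy and approximations for bounded VC-dimension. Combinatorica **13** (1993)
16. Nisan, N., Szegedy, M.: On the degree of Boolean functions as real polynomials. Comput. Complexity **4** (1994)
17. Vapnik, V.N., Chervonenkis, A.Ya.: On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl. **16** (1971)

---

# Supplementary Material

## A Additional Material for Section 3

Write $\omega=\omega_K$. A set $X$ **splits** a set $A$ if $\emptyset\ne X\cap A\ne A$.

### A.1 Statement and Proof of Lemma 1

**Lemma 1.** *Let a division, with classes of any sizes, have disparity at most $\varepsilon$. For every class $k$, every list and every integer $L\ge1$,*

$$\sum_i|w_k(P_i)|\le8L^2(\varepsilon+2^{-L})\,n.$$

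**Proof:** Let $I=\{i:w_k(P_i)>0\}$ and $W=V\setminus\bigcup_{i\notin I}G_i$. Let $d(v)$ be the number of $i\in I$ with $v\in G_i$. Put

$$F(z)=\sum_{v\in W}w_k(\{v\})\,z^{d(v)},\qquad\text{so that}\qquad F'(0)=\sum_{i\in I}w_k(P_i).$$

For $z\in[0,1]$, delete from $W$ each $G_i$ with $i\in I$, independently with probability $1-z$. What remains is a closed set, and its expected value of $w_k$ is $F(z)$. Hence $|F(z)|\le\varepsilon n$.

Now drop the terms of degree above $L$. Since $|w_k(\{v\})|\le1$, the resulting polynomial is bounded by $(\varepsilon+2^{-L})n$ on $[0,1/2]$. By Markov's inequality, a polynomial of degree at most $L$ that is bounded by $M$ on an interval of length $1/2$ has derivative at most $4L^2M$ there. So $F'(0)\le4L^2(\varepsilon+2^{-L})n$. The same argument applied to $-w_k$ handles the remaining parts. ∎

### A.2 Statement and Proof of Lemma 2

A **cell** of $j$ lists is a nonempty intersection of $j$ exclusive parts, one from each list. We say that the cell *uses* these parts. Distinct cells are disjoint.

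**Lemma 2.** *Let $\mathcal Q$ be a family of indivisible cells of $j$ fixed lists, no two of which use the same part. Then $|\mathcal Q|\le2^j\omega n$.*

**Proof:** For $Q\in\mathcal Q$ and $l\in[j]$, let $G^l_Q$ be the entry of list $l$ whose exclusive part contains $Q$. Let $H$ be the union of all remaining entries of the $j$ lists. Put $A_l(v)=\{Q\in\mathcal Q:v\in G^l_Q\}$. Then $v\in Q$ if and only if $v\notin H$ and $A_l(v)=\{Q\}$ for every $l$.

For each nonempty $J\subseteq[j]$, form a new list consisting of the groups

$$\bigcup_{l\in J}G^l_Q\quad(Q\in\mathcal Q)\qquad\text{and}\qquad H\cup\bigcup_{l\notin J}\bigcup_{Q\in\mathcal Q}G^l_Q.$$

Let $E^J_Q$ be the exclusive part of the entry indexed by $Q$. It consists of those $v\notin H$ for which every $A_l(v)$ is contained in $\{Q\}$ and $\{l:A_l(v)\ne\emptyset\}$ is a nonempty subset of $J$. Inclusion–exclusion gives

$$|Q|=\sum_{\emptyset\ne J\subseteq[j]}(-1)^{j-|J|}\,|E^J_Q|.$$

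So for each $Q\in\mathcal Q$, some $E^J_Q$ is indivisible. There are fewer than $2^j$ new lists, and each has at most $\omega n$ indivisible exclusive parts. ∎

### A.3 Statement and Proof of Lemma 3

**Lemma 3.** *Let $u\ge1$ be an integer and $D=2^u$. There is a partition of $V$ into sets, called atoms, such that*

*(i) in every list, at most $2n/D$ exclusive parts split an atom, and*

*(ii) at most $2^{(u+3)^2}\omega n$ atoms are indivisible.*

**Proof:** *Construction.* Start with the single atom $V$. Suppose some list has at least $n/D$ exclusive parts that have size at most $D$ and split a current atom. Record the list, **mark** those parts, and refine the partition by them. Repeat for as long as possible.

An atom split by $i\ge1$ of the new parts falls into at least $\max(i,2)$ pieces, a gain of at least $i/2$. Each round therefore adds at least $n/(2D)$ atoms, so there are at most $2D$ rounds. Any list has fewer than $n/D$ exclusive parts of size above $D$, so (i) holds at the end.

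*Locating indivisible atoms.* Let $P$ be a marked part containing an indivisible atom, and put $t=u+1$. We claim that $P$ is used by an indivisible cell of at most $t$ recorded lists, all of whose parts are marked.

Start with $X=P$, which contains at most $2^u$ indivisible atoms. While $X$ contains at least two, take a marked part $P'$ that separates two of them. Both $X\cap P'$ and $X\setminus P'$ contain an indivisible atom. Replace $X$ by one of these sets that contains at most half of them. After at most $u$ steps, $X$ is a union of atoms of which exactly one is indivisible. Hence $X$ is indivisible.

The indicator of $X$ is $1_P$ times at most $u$ factors of the form $1_{P'}$ or $1-1_{P'}$. Expanding this product shows that the intersection of $P$ with some set of at most $u$ other marked parts is indivisible. That intersection is nonempty, so its parts come from different rounds. This proves the claim.

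*Counting.* There are at most $(2D)^t=2^{t^2}$ nonempty sets of at most $t$ recorded lists. Fix one, and consider its indivisible cells that use only marked parts. Take a maximal family of them in which no two use the same part. By Lemma 2, this family uses at most $t2^t\omega n$ parts. By maximality, every cell under consideration lies in one of these parts. Each part contains at most $D$ cells, so there are at most $tD2^t\omega n$ such cells.

The parts used by one cell contain at most $tD$ atoms. By the claim, the number of indivisible atoms inside marked parts is therefore at most

$$2^{t^2}\,t^2D^2\,2^t\,\omega n\ \le\ 2^{t^2+4t}\,\omega n.$$

At most one atom lies outside all marked parts. It cannot be the only indivisible atom, because $K\mid n$. Including it thus at most doubles the count, and $t^2+4t+1\le(u+3)^2$. ∎

### A.4 Statement and Proof of Lemma 4

Let $\mathrm{cl}(T)$ denote the smallest closed set containing $T$.

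**Lemma 4.** *Suppose $V$ is partitioned into atoms so that, in every list, at most $\sigma$ exclusive parts split an atom. Let $\mathcal B$ be a family of disjoint blocks, each inside an atom. For every closed set $U$ and integer $r\ge1$, there is $T\subseteq U$ with $|T|\le r\sigma$ such that $U\setminus\mathrm{cl}(T)$ splits at most $|\mathcal B|/r$ of these blocks.*

**Proof:** We build closed sets $W_0\subseteq W_1\subseteq\dots\subseteq U$, starting from $W_0=\mathrm{cl}(\emptyset)$. Let $A_j$ be the set of people in $U\setminus W_{j-1}$ who lie in a block of $\mathcal B$ split by $U\setminus W_{j-1}$. Put $W_j=\mathrm{cl}(W_{j-1}\cup A_j)$. Choose a minimal $T_j\subseteq A_j$ with $\mathrm{cl}(W_{j-1}\cup T_j)=W_j$. Then $W_j=\mathrm{cl}(T_1\cup\dots\cup T_j)$.

We claim that $|T_j|\le\sigma$. Consider the list made of $V\setminus U$ and the groups

$$G_p=V\setminus\mathrm{cl}\big(W_{j-1}\cup(T_j\setminus\{p\})\big),\qquad p\in T_j.$$

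By minimality $p\in G_p$, and $p$ lies in no other entry. So the exclusive part of $G_p$ contains $p$. It is also contained in $U\setminus W_{j-1}$, which misses some member of the block of $p$. Hence it splits the atom of $p$, and the claim follows.

A block split by $U\setminus W_{j-1}$ is disjoint from $U\setminus W_j$ and from all later differences. So each block is split by at most one of the sets $U\setminus W_j$. Some $j\in\{1,\dots,r\}$ therefore gives at most $|\mathcal B|/r$ split blocks. Take $T=T_1\cup\dots\cup T_j$. ∎

### A.5 Proof of Theorem 1

*Lower bound.* Assume $\omega>0$. In a $K$-division, every indivisible set $P$ has $|w_1(P)|\ge1/K$. Lemma 1 gives

$$\omega/K\le8L^2(\mathrm{opt}_K+2^{-L}).$$

Take $L=\lceil2\log(80K/\omega)\rceil=O(\log(K/\omega))$. Since $L^2\le5\cdot2^{L/2}$, we have $8L^22^{-L}\le\omega/(2K)$. Hence $\mathrm{opt}_K\ge\omega/(16KL^2)$.

The inequality $\mathrm{opt}_K\le\mathrm{lot}_K$ holds because a block lottery always outputs a $K$-division.

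*Upper bound when $\omega=0$.* Apply Lemma 3 with $D>2n$. All atoms are divisible, and no exclusive part splits an atom. Each group is the exclusive part of a one-entry list, so it is a union of atoms. Blocks formed inside atoms then give disparity $0$.

*Upper bound when $\omega>0$.* Put $\lambda=\sqrt{\log(1/\omega)}$. Since disparity is at most $1$, we may assume $\lambda\ge12$. Put $r=2^{\lfloor\lambda/4\rfloor}$ and apply Lemma 3 with $u=2\lfloor\lambda/4\rfloor$, so that $D=r^2$. As $u+3\le3\lambda/4$, at most $2^{-7\lambda^2/16}n$ atoms are indivisible.

Form as many blocks of size $K$ as possible inside each atom, and call this family $\mathcal B$. Put the remaining people into blocks arbitrarily. Each indivisible atom leaves fewer than $K$ people, so there are at most $2^{-7\lambda^2/16}n$ of these extra blocks. Run the lottery on all the blocks.

Let $\mathcal W=\{\mathrm{cl}(T):|T|\le2n/r\}$. The standard estimate for binomial sums gives $|\mathcal W|\le(er/2)^{2n/r}$. By Lemma 4 with $\sigma=2n/r^2$, every closed set $U$ contains some $W\in\mathcal W$ such that $U\setminus W$ splits at most $n/r$ blocks of $\mathcal B$. A block contributes $0$ to $w_k(U\setminus W)$ if it is not split, and at most $1$ in absolute value otherwise. So for every outcome of the lottery,

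$$\delta\ \le\ \frac1r+2^{-7\lambda^2/16}+\frac1n\max_{k}\max_{W\in\mathcal W}|w_k(W)|.$$

Each $w_k(W)$ is a sum of $n/K$ independent variables of mean zero, each confined to an interval of length $1$. By Hoeffding's lemma, the expected maximum of $M$ such sums is at most $\sqrt{(n/2K)\ln M}$. Taking $M=2K|\mathcal W|$ gives

$$\mathbb E\,\delta\ \le\ \frac1r+2^{-7\lambda^2/16}+\sqrt{\frac{\ln(er)}r}+\frac1{\sqrt n}.$$

Since $\omega n$ is a positive integer, $n\ge1/\omega=2^{\lambda^2}$. Also $r\ge2^{\lambda/4-1}$, and the first and third terms are $O(r^{-2/5})$. All four terms are therefore $O(2^{-\lambda/10})$. ∎

## B Additional Material for Section 4

### B.1 Proof of Corollary 1

Consider a division as in (c), which includes (a) as the case where all $a_k=1$. If $K\nmid|P|$, then $K\nmid a_k|P|$ for some $k$, because the $a_k$ have greatest common divisor $1$. For that $k$ we have $|w_k(P)|\ge1/K$. Sum Lemma 1 over the at most $K$ classes, with $L=\lceil\log(1/\varepsilon)\rceil$. For $\varepsilon$ small enough in terms of $K$, this gives

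$$\omega_K\ \le\ 16K^2\lceil\log(1/\varepsilon)\rceil^2\,\varepsilon\ \le\ \sqrt\varepsilon/2.\tag{1}$$

For (b), a size that is not a multiple of $\mathrm{lcm}(K,K')$ fails to be a multiple of $K$ or of $K'$. So for small $\varepsilon$,

$$\omega_{\mathrm{lcm}(K,K')}\le\omega_K+\omega_{K'}\le\sqrt\varepsilon.$$

In each case Theorem 1 bounds the disparity of a block lottery by $C\eta$, since $10\sqrt2<15$. Larger values of $\varepsilon$ are absorbed in the hidden constant. ∎

## C Additional Material for Section 5

### C.1 Proof of Theorem 2

*Membership.* Let $\gamma_0$ be small enough. If $\mathrm{opt}_K\le\varepsilon$, then $\omega_K\le\sqrt\varepsilon$ by (1). If $\omega_K\le\sqrt\varepsilon$, then Theorem 1 gives $\mathrm{opt}_K\le C\gamma^{16/15}<\gamma$. So under the promise, the answer is "no" exactly when some list has more than $\sqrt\varepsilon\,n$ indivisible exclusive parts.

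Merging all entries whose exclusive parts are empty leaves the other parts unchanged. Such a list therefore needs at most $n+1$ entries, and it can be checked in polynomial time.

*Hardness.* We use the following consequence of the 2-to-2 Games Theorem [5, 12, 13]. For every constant $\theta>0$, it is NP-hard to distinguish graphs with an independent set containing at least a $1-1/\sqrt2-\theta$ fraction of the vertices from graphs in which every independent set contains at most a $\theta$ fraction. We take $\theta$ small enough that the first fraction exceeds $1/4$.

Let the graph have vertex set $Y$ and independence number $\alpha$, and let $b\ge2$ be a constant integer. The population is $Y\times[b]\times[K]$. For each $(y,i)\in Y\times[b]$ there is a PSV. It is held by $(y,i,1)$ and by everyone whose first coordinate is a neighbor of $y$. We claim that

$$\frac{\alpha}{K|Y|}\ \le\ \omega_K\ \le\ \frac{\alpha}{K|Y|}+\frac1{Kb}.$$

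For the lower bound, list the single PSVs $(y,i)$ with $y$ in a maximum independent set and $i\in[b]$. Since $b\ge2$, the exclusive part of $(y,i)$ is exactly $\{(y,i,1)\}$. This gives $\alpha b$ indivisible parts.

For the upper bound, take any list. For each nonempty exclusive part, choose a member and a PSV of that entry which the member holds. No chosen person holds the PSV chosen for another part. There are two kinds of chosen pairs.

- The person paired with $(y,i)$ lies over a neighbor of $y$. This person holds every PSV $(y,i')$, so no other chosen PSV has first coordinate $y$. There are at most $|Y|$ such pairs.
- The person paired with $(y,i)$ is $(y,i,1)$. The vertices $y$ of these pairs form an independent set, so there are at most $\alpha b$ such pairs.

This proves the claim. If $\alpha\ge|Y|/4$, then $\omega_K\ge1/(4K)$, and Theorem 1 gives $\mathrm{opt}_K\ge\gamma_0$ for a suitable $\gamma_0$ depending only on $K$. If $\alpha\le\theta|Y|$, then $\omega_K\le\theta+1/b$, and Theorem 1 gives $\mathrm{opt}_K\le\varepsilon$ once $\theta$ and $1/b$ are small enough. ∎

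## D Additional Material for Section 6

### D.1 A Common Construction

*Idea of the construction.* We take many copies of a small base set. The auditor may look inside the copies, but each additional condition used there shrinks the set of visible copies by a factor of $2^q$.

Let $q\ge2$ and $R=2^q$. Let $B$ be a divisible set with divisible subsets $S_1,\dots,S_d$, where $d\ge q$. The population is $V=[R]^d\times B$, and $\{h\}\times B$ is called **copy** $h$. There are two kinds of PSVs.

- Each copy has a PSV held by exactly its members.
- Each $(i,b)\in[d]\times[R]$ has a **filter** PSV, held by everyone outside $F_{i,b}=\{(h,p):h_i=b,\ p\in S_i\}$.

The construction has three properties.

**(P1)** A selection with fewer than $q$ filters has a closed set of the form $H\times\bigcap_{i\in I}S_i$, where $H\subseteq[R]^d$ and $|I|<q$. The empty intersection is $B$.

**(P2)** Any $q$ of the sets $F_{i,b}$, with distinct index pairs, have at most $nR^{-q}$ people in common. Indeed, they either conflict or fix $q$ coordinates of $h$.

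**(P3)** Given a $K$-division, call copy $h$ *unbalanced* if $w_1(\{h\}\times S_i)\ne0$ for some $i$. If a fraction $\rho$ of the copies is unbalanced, then $\delta\ge\rho/(2dR|B|)$.

To prove (P3), choose one such $i$ for each unbalanced copy. Sort these copies by $i$, by $h_i$ and by the sign of $w_1(\{h\}\times S_i)$. Some resulting set $H$ has at least $\rho R^d/(2dR)$ copies. The set $H\times S_i$ is closed: select the appropriate filter and the PSVs of all copies outside $H$. Each $w_1(\{h\}\times S_i)$ is an integer because $S_i$ is divisible. Hence $|w_1(H\times S_i)|\ge|H|$, and dividing by $n=R^d|B|$ gives (P3).

### D.2 Proof of Theorem 3

**Part (a).** Let $\ell$ be a prime dividing $K$, let $q\ge2$ be a power of $\ell$, and put $d=2q-1$. Let $B_1$ consist of $K/\ell$ points for each $q$-subset of $[d]$. Let $S_i$ be the points whose subset contains $i$. Add fewer than $K$ further points, lying in no $S_i$, to obtain a divisible set $B$. Then $q\le|B|\le K4^q$.

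For $0\le j<q$, the number of points of $B_1$ that lie in $j$ given sets $S_i$ is $\frac K\ell\binom{2q-1-j}{q-1}$. Now

$$(1+z)^{2q-1-j}\equiv(1+z^q)(1+z)^{q-1-j}\pmod\ell.$$

The coefficient of $z^{q-1}$ on the right is $1$ for $j=0$, and $0$ for $1\le j<q$. So $B_1$ is indivisible, while every intersection of between $1$ and $q-1$ of the sets $S_i$ is divisible.

In any $K$-division, every copy $h$ satisfies

$$\sum_i w_1(\{h\}\times S_i)=q\,w_1(\{h\}\times B_1)\ne0.$$

All copies are thus unbalanced. Since $2d\le4^q$, (P3) gives $\mathrm{opt}_K\ge2^{-5q}/K$. In particular $\omega_K>0$, by Theorem 1.

To bound $\omega_K$ from above, take any list and fix a selection of PSVs for each entry. Each exclusive part is the difference of two nested closed sets: the one left by the other entries and the one left by all entries.

- If the list uses fewer than $q$ filters in total, both closed sets are divisible by (P1). So every exclusive part is divisible.
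- Otherwise, choose at most $q$ entries that together use at least $q$ distinct filters. By (P2), the exclusive parts of all other entries lie in a common set of at most $nR^{-q}$ people.

Hence $\omega_K\le R^{-q}+q/n\le2^{1-q^2}$. This tends to $0$ as $q$ grows. It also gives $5q\le6\sqrt{\log(1/\omega_K)}$, which proves (a).

**Part (b).** Let $B=\mathbb Z_K^q$, with the $d=Kq$ subsets $\{p:p_j=a\}$ for $j\in[q]$ and $a\in\mathbb Z_K$. Assign $(h,p)$ to the class $\sum_jp_j\bmod K$. An intersection of fewer than $q$ of the subsets is empty or leaves a coordinate free, so it is shared evenly. By (P1) and (P2), $\mathrm{opt}_K\le R^{-q}=2^{-q^2}$.

Now fix any block lottery and any copy $h$. Take a person $v$ in that copy and another member $v'$ of the same block. Some set $\{h\}\times S_i$ contains $v$ but not $v'$, whether or not $v'$ lies in copy $h$. Condition on the outcomes of all other blocks. The value of $w_1(\{h\}\times S_i)$ when class $1$ receives $v$ differs from its value when class $1$ receives $v'$. Each event has probability $1/K$, so the copy is unbalanced with probability at least $1/K$. Taking expectations in (P3),

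$$\mathrm{lot}_K\ \ge\ \frac1{K\cdot2Kq\cdot2^q\cdot K^q}\ \ge\ (2K)^{-2q}.$$

**Part (c).** Following [16], let

$$E_1=y_1+y_2+y_3-y_1y_2-y_1y_3-y_2y_3,$$

and let $E_{h+1}$ be $E_1$ applied to three copies of $E_h$ on disjoint variables. By induction, $E_h$ is a multilinear integer polynomial in $3^h$ variables with the following properties.

- It takes values in $\{0,1\}$ on Boolean inputs.
- It vanishes at the all-zero and all-one inputs.
- All its linear coefficients equal $1$.

Let $n_h$ be the sum of the absolute values of its coefficients. Then $n_1=6$ and $n_{h+1}\le6n_h^2$, so $n_h\le6^{2^h-1}$.

For each monomial $c_A\prod_{i\in A}y_i$, create $|c_A|$ people holding exactly the PSVs in $A$. Put them in class $1$ if $c_A>0$ and in class $2$ otherwise. There are $n=n_h$ people, and the classes are equal because $E_h(\mathbf 1)=0$. The closed set $U$ of a selection $\mathbf x$ satisfies $2w_1(U)=E_h(\mathbf 1-\mathbf x)\in\{0,1\}$. Hence $\mathrm{opt}_2\le1/(2n)$.

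The list of all single PSVs has $3^h$ exclusive parts of size one. So $\omega_2\ge3^h/n$, and $\mathrm{opt}_2\le3^{-h}\omega_2$. Since $\log(1/\omega_2)\le\log n\le3\cdot2^h$, this is the stated bound. Finally, $\mathrm{opt}_2\to0$ as $h\to\infty$, so $\omega_2\to0$ by Theorem 1. ∎
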